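# Limits of Geometry-Dependent Approximation for Non-Monotone DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a known feasible point helps in maximizing a nonnegative, non-monotone DR-submodular function over a compact convex set $K\subseteq[0,1]^d$. Suppose that $K$ is down-closed and contains $\zeta\mathbf 1$, and let $\Delta=1/2-\zeta\downarrow0$. Aggarwal and Lu (2026) showed that the best approximation coefficient falls short of $1/2$ by an amount between about $0.059\Delta^2$ and $\Delta^2/2$. We construct instances that force a shortfall of $(2(1-\ln2)^2-o(1))\Delta^2\approx0.188\Delta^2$ on every algorithm making subexponentially many exact value-and-gradient queries. The bound holds under a single cardinality constraint and for submodular set functions. No hidden-partition instance with densities at most $1/2$ gives a larger constant.

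We also determine exactly what remains without down-closedness. For convex sets containing a supplied point of $[l,1-w]^d$, the optimal online and offline coefficients both equal $(\sqrt l+\sqrt w)^2/4$. One gradient and one projection per round attain this coefficient with $O(\sqrt T)$ regret. In particular, $1/2$ is attainable over every convex set that contains the center of the cube.

## 1. Introduction

Diminishing returns arise whenever resources substitute for or interfere with one another. On the cube they are modeled by DR-submodular functions, whose gradients are coordinatewise nonincreasing. For nonnegative functions of this kind, the optimal approximation coefficient without constraints is $1/2$. It is natural to ask how quickly this value is lost as a constraint begins to bind.

Aggarwal and Lu (2026) measure a down-closed convex constraint $K$ by a supplied feasible point $\zeta\mathbf 1$. Let $\alpha_{\rm dc}(\zeta)$ be the best coefficient, online or offline, and write $\Delta=1/2-\zeta$. For $1/4\le\zeta<1/2$, their Theorem 7.4 states that
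$$
\frac{2\Delta^2}{(1+2\sqrt\zeta)^4}\le\frac12-\alpha_{\rm dc}(\zeta)\le\frac{\Delta^2}{2(1+\Delta)^2}.\tag{1}
$$
The leading constants are $34-24\sqrt2\approx0.059$ and $1/2$. We ask how far their algorithmic guarantee can be improved, both in its value and in its hypotheses.

Our first main result is the bound
$$
\frac12-\alpha_{\rm dc}(\zeta)\ge\bigl(2(1-\ln2)^2-o(1)\bigr)\Delta^2\qquad(\Delta\downarrow0).\tag{2}
$$
The leading loss of their algorithm can therefore be reduced by a factor of at most $2.66$, whereas (1) left room for a factor of about $8.5$. The constraint in our instances is $\sum_iy_i\le\zeta d$.

Our second main result removes down-closedness. If $K$ is convex and contains a supplied point of $[l,1-w]^d$, the best coefficient is exactly
$$
\rho(l,w)=\frac{(\sqrt l+\sqrt w)^2}{4}.\tag{3}
$$
For a diagonal point this equals $\frac14+\frac12\sqrt{\zeta(1-\zeta)}=\frac12-\frac12\Delta^2-O(\Delta^4)$. Thus the leading constant $1/2$ in (1) does not need down-closedness, and it is optimal when down-closedness is dropped.

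**Technical novelty in the upper bound.** The hard objective is a cut on one block, plus a light directed cut entering that block from another. The hidden optimum has density $1/2$ in the block carrying the cut and about $1/2-\Delta$ in the other. These densities sum to less than one, so part of the directed cut has neither end in the optimum and is wasted. We spend the curvature of this part on a nonpolynomial corrector in four variables. The main term of the corrector reveals the hidden set through its gradient. This leak has a fixed sign, which lets a thin concave layer remove it at vanishing cost.

**Technical novelty in achievability.** Aggarwal and Lu fix each coordinate when their two chains meet in it. We let coordinates keep moving afterwards. Increasing the weight of the lower chain pays for a move down, and increasing the weight of the upper chain pays for a move up. The weights come from alternately rotating two lines along a pair of concave envelopes. The resulting comparison holds for every action between the envelopes, including the midpoint of the state and the supplied point.

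**Contributions.**

1. **Upper bound for down-closed sets.** Theorem 6.4 proves (2). Proposition 6.5 shows that its constant is optimal among hidden-partition instances with densities at most $1/2$.
2. **Exact coefficient for convex sets.** Corollary 5.1 attains (3) online, and Theorem 6.6 gives the matching offline upper bound.
3. **Set functions.** Section 8 transfers (2) to a cardinality constraint. It also obtains the optimal coefficient $1/2$ over the bases of any matroid whose ground set is a disjoint union of two bases.

| Setting | Earlier result | This paper |
|---|---|---|
| Down-closed, $\zeta\mathbf 1\in K$ | Shortfall at least about $0.059\Delta^2$ (Aggarwal and Lu, 2026) | At least about $0.188\Delta^2$ |
| Convex, a point in $[l,1-w]^d$ | $w/4$ (Du, 2022; Mualem and Feldman, 2023) | $(\sqrt l+\sqrt w)^2/4$, optimal |
| Convex, $\frac12\mathbf 1\in K$ | $1/4$, by returning the center | $1/2$, optimal |

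*Table 1: Earlier bounds and the present results. Queries may be made anywhere in the cube.*

## 2. Related Work

**Down-closed sets.** At $\zeta=0$, the coefficient $4/9$ of Aggarwal and Lu (2026) was raised to $2\sqrt3-3$ by Aggarwal and Du (2026). Chen et al. (2027) characterize the optimal coefficient at $\zeta=0$ as an infimum over test functions. To our knowledge, (1) is the best earlier estimate near $\zeta=1/2$. Buchbinder et al. (2014) gave density-dependent guarantees for cardinality constraints that reach $1/2$ at density $1/2$.

**General convex sets.** Du (2022) and Mualem and Feldman (2023) attain $(1-\min_{x\in K}\|x\|_\infty)/4$ offline and online, respectively. The latter paper proves this optimal in terms of that parameter, which is the case $l=0$ of (3). Theorem 6.6 uses the same directed-arc objective, due to Vondrák (2013), with a different density and constraint.

**Upper-linearizable comparisons.** The reduction to online linear optimization is due to Pedramfar and Aggarwal (2024). The insertion step in Lemma 4.1 and the sampler in Section 5 are those of Aggarwal and Lu (2026, Lemmas 4.1 and 5.1). The insertion step descends from double greedy (Buchbinder et al., 2015).

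**Upper bounds.** Hidden partitions and logarithmic smoothing come from Feige et al. (2011) and Vondrák (2013). Oveis Gharan and Vondrák (2011) introduced the combination of a cut with a constrained component entering it. The balance condition of Section 6 is that of Chen et al. (2027). Lemma 6.2 adapts their argument to nonpolynomial tests and arbitrary polytopes.

## 3. Problem Definition and Background

### 3.1 Objectives and feasible sets

Let $Q=[0,1]^d$. A continuously differentiable $f:Q\to\mathbb R$ is *DR-submodular*, or DR, if $u\le u'$ implies $\nabla f(u)\ge\nabla f(u')$. Objectives are nonnegative and DR on all of $Q$. We use three standard facts.

- A DR function is concave on every segment with comparable endpoints. In particular, its minimum is attained at a vertex.
- The DR property is preserved by $y\mapsto\mathbf 1-y$ and by composition with entrywise nonnegative linear maps.
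- A function with Lipschitz gradient is DR if and only if its Hessian is entrywise nonpositive almost everywhere.

Feasible sets are compact and convex. In the class ${\rm dc}(\zeta)$, the set $K$ is down-closed and contains $\zeta\mathbf 1$. In the class ${\rm cvx}(l,w)$, where $l,w\ge0$ and $l+w\le1$, a point $z\in K\cap[l,1-w]^d$ is supplied.

### 3.2 Online and offline oracle models

We use the models of Aggarwal and Lu (2026). A query at $y\in Q$ returns $(f(y),\nabla f(y))$, and Euclidean projection onto $K$ is available. Bounds $f\le M$, $\|\nabla f\|_2\le B$ and $\operatorname{diam}K\le D$ are supplied.

An offline algorithm also receives a number $0<v\le{\rm OPT}$. It *attains* $\alpha$ if, for every $\varepsilon>0$, it returns a feasible point of expected value at least $(\alpha-\varepsilon){\rm OPT}$. Its number of oracle calls must be polynomial in $d$, $1/\varepsilon$, $1+D$, $1+M/v$ and $1+B/v$.

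An online learner faces a sequence $f_1,\dots,f_T$ fixed in advance and plays $p_t\in K$ before querying $f_t$. Its regret is
$$
{\rm Reg}_\alpha(T)=\alpha\max_{o\in K}\sum_tf_t(o)-\mathbb E\sum_tf_t(p_t).
$$
It *attains* $\alpha$ if it makes polynomially many oracle calls and its regret is at most ${\rm poly}(d,1+D,1+M,1+B)\,T^\kappa$ for a fixed $\kappa<1$.

For either class, let $\alpha^{\rm on}$ and $\alpha^{\rm off}$ be the suprema of the attainable coefficients. Running a learner on a constant sequence and returning a random played action gives
$$
\alpha^{\rm on}\le\alpha^{\rm off}.\tag{4}
$$
This is Proposition 7.3 of Aggarwal and Lu (2026), whose proof does not use down-closedness.

## 4. Structural Results

We first prove a comparison for all actions between two envelopes. We then choose envelopes that enclose $(x+z)/2$.

**Lemma 4.1 (Comparison between two envelopes).** *Let $\rho>0$. Let $E,H:[0,1]\to[0,\infty)$ be concave, differentiable at $1/2$, and affine on $[1/2,1]$, with*
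$$
E(t)H(t)=\rho t\quad(0\le t\le\tfrac12),\qquad E'(\tfrac12)\ge\rho,\qquad H'(\tfrac12)\ge\rho.
$$
*Let $x,p\in Q$ satisfy $p_i\ge E(x_i)$ and $1-p_i\ge H(1-x_i)$ for all $i$. There are numbers $y_i\in[0,1]$ and segments $\ell_{i,s},u_{i,s}\in Q$, $0\le s\le1$, such that every objective $f$ and every $o\in Q$ satisfy*
$$
\rho f(o)-f(p)\le\rho\langle g,o-x\rangle,\tag{5}
$$
*where*
$$
g_i=(1-y_i)A_i+y_iC_i,\qquad A_i=\int_0^1\partial_if(\ell_{i,s})\,ds,\qquad C_i=\int_0^1\partial_if(u_{i,s})\,ds.
$$

**Proof.** Put $\sigma_k=\min\{x_k,1-x_k\}$. Relabel the coordinates so that $\sigma_1\le\dots\le\sigma_d$, and set $\sigma_{d+1}=1/2$.

*The lines.* Call two lines $\xi(t+\mu)$ and $\eta(t+\lambda)$ *matched* if $\xi,\eta>0$, $\lambda,\mu\ge0$, and
$$
\xi\eta(1+\lambda+\mu)=\rho.\tag{6}
$$
If the second line is fixed, (6) prescribes only the value of the first line at $1+\lambda$. If the first is fixed, it prescribes only the value of the second at $1+\mu$.

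We construct matched pairs $E_k(t)=\xi_k(t+\mu_k)$ and $H_k(t)=\eta_k(t+\lambda_k)$ for $k=d+1,\dots,1$, such that
$$
E_k\ge E\ \text{ and }\ H_k\ge H\ \text{ on }[0,\sigma_k],\quad\text{with equality at }\sigma_k.\tag{7}
$$
Let $E_{d+1}$ and $H_{d+1}$ be the tangents at $1/2$. Concavity gives (7), and hence nonnegative intercepts. Differentiating $EH=\rho t$ at $1/2$ gives (6).

Given pair $k+1$, let $E_k$ be the line that agrees with $E$ at $\sigma_k$ and with $E_{k+1}$ at $1+\lambda_{k+1}$. The affine function $E_{k+1}-E_k$ is nonnegative at $\sigma_k$ and vanishes at $1+\lambda_{k+1}\ge1$. Thus $\xi_k\ge\xi_{k+1}$, and $E_k\le E_{k+1}$ on $[0,1]$.

If $\sigma_k=\sigma_{k+1}$, then $E_k=E_{k+1}$. Otherwise the concave function $E-E_k$ vanishes at $\sigma_k$ and is nonnegative at $\sigma_{k+1}$, so it is nonpositive on $[0,\sigma_k]$. In both cases $E_k$ satisfies (7), and $(E_k,H_{k+1})$ is matched.

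Define $H_k$ in the same way, using the points $\sigma_k$ and $1+\mu_k$. Then $(E_k,H_k)$ is matched, $\eta_k\ge\eta_{k+1}$, and $H_k\le H_{k+1}$ on $[0,1]$. All slopes are at least $\rho$.

*The coordinate values.* By (7), $E_k(\sigma_k)H_k(\sigma_k)=\rho\sigma_k$. Together with (6), this says $\lambda_k\mu_k=x_k(1-x_k)$. Hence $y_k=(x_k+\mu_k)/(1+\lambda_k+\mu_k)$ satisfies
$$
\lambda_ky_k=x_k(1-y_k),\qquad\mu_k(1-y_k)=(1-x_k)y_k.\tag{8}
$$
For $\rho\le\xi\le\xi_j$ and $\rho\le\eta\le\eta_j$, let $q_j(\xi,\eta)$ be the point nearest to $p_j$ in the interval
$$
\Bigl[\frac{\eta}{\eta_j}y_j,\ 1-\frac{\xi}{\xi_j}(1-y_j)\Bigr]
=\Bigl[\frac\eta\rho E_j(x_j),\ 1-\frac\xi\rho H_j(1-x_j)\Bigr].
$$
Then $q_j(\xi_j,\eta_j)=y_j$. We also have $E_j(x_j)\le E(x_j)$. This follows from (7) if $x_j\le1/2$, and from $E_j\le E_{d+1}$ otherwise. Likewise $H_j(1-x_j)\le H(1-x_j)$. The hypothesis on $p$ therefore gives $q_j(\rho,\rho)=p_j$.

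*The potential.* Suppose the first $k$ coordinates have been inserted and the current matched pair has parameters $\xi,\eta,\lambda,\mu$. With $q=(q_j(\xi,\eta))_{j\le k}$, define
$$
\Phi=f(q,o_{>k})+\lambda f(q,\mathbf 0)+\mu f(q,\mathbf 1).
$$

Lowering a slope does not decrease $\Phi$. To see this, replace $\eta$ by $\theta\eta$ with $0<\theta<1$, keep $\xi$ and $\mu$, and restore (6). This increases $\lambda$ by $(1+\lambda+\mu)(1/\theta-1)$ and replaces $q$ by some $q'$ with $\theta q\le q'\le q$.

Write $q'=\theta q+(1-\theta)q''$, where $\mathbf 0\le q''\le q$. Concavity and nonnegativity give $f(q',\mathbf 0)\ge\theta f(q,\mathbf 0)$. For every value $r$ of the remaining coordinates, the DR property then gives
$$
f(q,r)-f(q',r)\le f(q,\mathbf 0)-f(q',\mathbf 0)\le(1/\theta-1)f(q',\mathbf 0).
$$
Summing with weights $1,\lambda,\mu$ shows that the increase in $\lambda$ pays for the move. The same argument applied to $f(\mathbf 1-\cdot)$ covers lowering $\xi$ with $\eta$ and $\lambda$ fixed.

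*Inserting a coordinate.* Let the current pair be $(E_k,H_k)$, and let $q$ hold the first $k-1$ coordinates. Put
$$
\ell_{k,s}=(q,sy_k,\mathbf 0),\qquad u_{k,s}=(q,1-s+sy_k,\mathbf 1),\qquad v_s=(q,(1-s)o_k+sy_k,o_{>k}).
$$
We have $\ell_{k,s}\le v_s\le u_{k,s}$ and $o_k-y_k=(1-y_k)o_k-y_k(1-o_k)$. Therefore
$$
f(v_0)-f(v_1)=(o_k-y_k)\int_0^1\partial_kf(v_s)\,ds\le(1-y_k)o_kA_k-y_k(1-o_k)C_k.
$$
The other two terms of $\Phi$ increase by $\lambda_ky_kA_k-\mu_k(1-y_k)C_k$. By (8), the insertion decreases $\Phi$ by at most $g_k(o_k-x_k)$.

*Conclusion.* Start with no inserted coordinates and the pair $(E_1,H_1)$, so that $\Phi\ge f(o)$. For $k=1,\dots,d$, insert coordinate $k$, lower $\eta$ to reach $(E_k,H_{k+1})$, and lower $\xi$ to reach $(E_{k+1},H_{k+1})$. Finally lower both slopes to $\rho$. Now $q=p$ and $1+\lambda+\mu=1/\rho$, so $\Phi=f(p)/\rho$. This proves (5). ∎

**Corollary 4.2 (Midpoint comparison).** *Let $z\in[l,1-w]^d$ and $\rho=\rho(l,w)>0$. For every $x\in Q$, the conclusion of Lemma 4.1 holds with $p=(x+z)/2$.*

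**Proof.** Put $c=\sqrt w-\sqrt l$. On $[0,1/2]$ define
$$
E(t)=\tfrac12\sqrt\rho\,\bigl(\sqrt{c^2+4t}-c\bigr),\qquad H(t)=\tfrac12\sqrt\rho\,\bigl(\sqrt{c^2+4t}+c\bigr),
$$
and extend both by their tangents at $1/2$. They are nonnegative and concave, and $EH=\rho t$ on $[0,1/2]$. Their common slope at $1/2$ is $\sqrt{\rho/(c^2+2)}$. Since $c^2=2(l+w)-4\rho\le2-4\rho$, we have $\rho(c^2+2)\le4\rho(1-\rho)\le1$. The slope is therefore at least $\rho$.

At $t_0=\sqrt{lw}\le1/2$, both derivatives equal $1/2$, while $E(t_0)=(t_0+l)/2$ and $H(t_0)=(t_0+w)/2$. By concavity, $E(t)\le(t+l)/2$ and $H(t)\le(t+w)/2$ on $[0,1]$. Thus $p$ satisfies the hypothesis of the lemma. ∎

## 5. Online Achievability

The midpoint is feasible by convexity alone, so the comparison gives a learner for ${\rm cvx}(l,w)$.

> **Algorithm 1.** Set $x_1=z$. On round $t$:
> 1. Play $p_t=(x_t+z)/2$.
> 2. Form the data of Corollary 4.2 for $x_t$, and draw $I\in[d]$ and $S\in[0,1]$ uniformly.
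> 3. Let $Y=\ell_{I,S}$ with probability $1-y_I$, and $Y=u_{I,S}$ otherwise. Put $\widehat g_t=d\,\partial_If_t(Y)\,e_I$.
> 4. Let $x_{t+1}$ be the projection of $x_t+D\widehat g_t/(B\sqrt{2dT})$ onto $K$.

**Corollary 5.1 (Regret over convex sets).** *Let $\rho=\rho(l,w)>0$. Algorithm 1 makes one gradient query and one projection per round, and ${\rm Reg}_\rho(T)\le\rho DB\sqrt{2dT}$.*

**Proof.** Given the past, $\widehat g_t$ is unbiased for the vector $g$ in (5). Each $\partial_if_t(Y)$ lies between $\partial_if_t(\mathbf 1)$ and $\partial_if_t(\mathbf 0)$, so
$$
\mathbb E\|\widehat g_t\|_2^2\le d\bigl(\|\nabla f_t(\mathbf 0)\|_2^2+\|\nabla f_t(\mathbf 1)\|_2^2\bigr)\le2dB^2.
$$
Projected ascent with step $\tau$ satisfies $\sum_t\langle\widehat g_t,o-x_t\rangle\le D^2/(2\tau)+(\tau/2)\sum_t\|\widehat g_t\|_2^2$ for every $o\in K$ (Zinkevich, 2003). With our step, the right side has expectation at most $DB\sqrt{2dT}$. Summing (5) over the rounds proves the claim. ∎

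## 6. Offline Upper Bounds

Both upper bounds come from a function $G(a,b)$ of a fixed number of variables. Here $a_i$ and $b_i$ represent the means of a query on the hidden and remaining coordinates of block $i$.

### 6.1 Balanced functions and hidden partitions

**Definition 6.1 (Balance).** Let $x\in(0,1)^k$ be rational. A function $G$ on $[0,1]^k\times[0,1]^k$ has *diagonal* $F(y)=G(y,y)$. It is *balanced for $x$* if its gradient is Lipschitz and
$$
\partial_{a_i}G(y,y)=x_i\,\partial_iF(y)\qquad\text{for all }i\text{ and }y.
$$

Linear combinations of balanced functions are balanced. We call $x_1,\dots,x_k$ the *densities*.

**Lemma 6.2 (Hardness from a balanced function).** *Let $G$ be nonnegative, DR, and balanced for $x$. Let $P\subseteq[0,1]^k$ be a polytope containing $x$, and suppose that $O=G(\mathbf 1,\mathbf 0)$ and $S=\max_PF$ are positive. Fix positive integers $n_1,\dots,n_k$ and $\varepsilon>0$.*

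*For a multiple $m$ of the denominators of $x$, take blocks of sizes $n_im$, and let $K$ be the set of cube points whose vector of block means lies in $P$. There is $c>0$ such that the following holds for all large $m$. For every randomized algorithm with at most $e^{cm}$ queries, there are an objective $f$ and a $0/1$ point $o\in K$ for which the expected output value is at most $(S/O+\varepsilon)f(o)$. The parameters $M,B,v$ do not depend on $m$.*

**Proof.** *Smoothing.* Let $\mathsf m_i(a,b)=x_ia_i+(1-x_i)b_i$, $R=G-F\circ\mathsf m$, and $r=\|a-b\|_2$. By balance, $R$ and $\nabla R$ vanish where $a=b$. Since $\nabla R$ is Lipschitz, $R=O(r^2)$ and $\nabla R=O(r)$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $L\ge1$, put $\varphi=\phi(L^{-1}\ln r)$, with $\varphi=0$ at $r=0$. Its first derivatives are $O(1/(Lr))$ and its second derivatives are $O(1/(Lr^2))$. Hence, almost everywhere,
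$$
\nabla^2(F\circ\mathsf m+\varphi R)=(1-\varphi)\nabla^2(F\circ\mathsf m)+\varphi\nabla^2G+O(1/L).
$$
The first two terms are entrywise nonpositive.

Let $J(y)=k^2-(\sum_iy_i)^2\ge0$. Every second derivative of $J\circ\mathsf m$ is a negative constant. For a suitable $C$ independent of $L$, the function
$$
\widehat G=F\circ\mathsf m+\varphi R+(C/L)\,J\circ\mathsf m
$$
is therefore DR. It is nonnegative, and $\widehat G(\mathbf 1,\mathbf 0)\ge O$. Where $r<e^{-2L}$, it equals $\widehat F\circ\mathsf m$ with $\widehat F=F+(C/L)J$. Choose $L$ so that $Ck^2/L\le\varepsilon O/2$.

*Hiding.* Independently in each block $i$, mark a uniformly random subset of density $x_i$. For a point $y$, let $a(y)$, $b(y)$ and $\bar y$ be its blockwise means on the marked, unmarked and all coordinates. Then $\mathsf m(a(y),b(y))=\bar y$. Define
$$
f(y)=\widehat G(a(y),b(y)),\qquad f_0(y)=\widehat F(\bar y).
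$$
Both are nonnegative and DR. The indicator $o$ of the marks lies in $K$, and $f(o)\ge O$. Both objectives admit $v=\min\{S,O\}$ and common bounds $M,B$ independent of $m$. Neither $K$ nor $f_0$ depends on the marks.

For a fixed $y$, we have $a_i-b_i=(a_i-\bar y_i)/(1-x_i)$. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) gives $\Pr(r\ge e^{-2L})\le2ke^{-2cm}$ for some $c>0$ independent of $y$ and $m$. When $r<e^{-2L}$, the values and gradients of $f$ and $f_0$ agree at $y$.

Fix the algorithm's random seed and run it on $f_0$. Its queries and output do not depend on the marks. With probability at least $1-2k(e^{cm}+1)e^{-2cm}$, all of these points have $r<e^{-2L}$. On that event the run on $f$ is identical, and its output has value at most $S+\varepsilon O/2$. Otherwise its value is at most $M$. For large $m$, the average over seeds and marks is at most $S+\varepsilon O$, and some choice of marks achieves this bound. ∎

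### 6.2 A corrector in four variables

**Lemma 6.3 (Corrector).** *For every $\varepsilon>0$ there is a function $\Gamma(a_1,a_2,b_1,b_2)$ on $[0,1]^4$, with diagonal $\gamma$, such that:*

1. *$\Gamma$ is balanced for $(\frac12,\frac12)$, and $\gamma$ has Lipschitz second derivatives.*
2. *Almost everywhere, $\partial_{a_ia_j}\Gamma\le0$ for all $i,j$, $\partial_{b_ib_i}\Gamma\le0$ for all $i$, and $\partial_{b_1b_2}\Gamma\le1$.*
3. *$\gamma(0,0)=\gamma(1,1)=0$, and $\beta:=\Gamma(\mathbf 1,\mathbf 0)-2\gamma(\frac12,\frac12)$ is within $\varepsilon$ of $1-\ln2$.*

**Proof.** For a small $\nu>0$, use the variables $t_i=1+\nu-a_i$ and $s_i=1+\nu-b_i$, which lie in $[\nu,1+\nu]$. This change leaves second derivatives unchanged. Define
$$
\psi(s)=\frac{s_1+s_2}{2}\ln\max\{s_1,s_2\}-\frac{|s_1-s_2|}{2},
$$
$$
h(u,v)=\frac{(u-v)_+^2}{2u},\qquad\chi(r)=\nu^2\bigl(1-e^{-r/(2\nu^2)}\bigr),
$$
and
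$$
\begin{aligned}
\Gamma_0={}&s_1s_2-(t_1+t_2)\psi(s)-\tfrac\nu2\bigl(\|s\|_2^2+\|t\|_2^2\bigr)\\
&+\chi(s_1-t_1)\,h(t_1,s_2)+\chi(s_2-t_2)\,h(t_2,s_1).
\end{aligned}\tag{9}
$$

*Regularity.* For $s_1\ge s_2$,
$$
\partial_1\psi=\tfrac12\ln s_1+\frac{s_2}{2s_1},\qquad\partial_2\psi=\tfrac12\ln s_1+\tfrac12.\tag{10}
$$
The symmetric formulas hold for $s_2\ge s_1$, and the two sets agree where $s_1=s_2$. Thus, for $\{i,j\}=\{1,2\}$,
$$
\partial_{ii}\psi=\frac{(s_i-s_j)_+}{2s_i^2},\qquad\partial_{12}\psi=\frac1{2\max\{s_1,s_2\}}.
$$
These derivatives are nonnegative and Lipschitz on the domain.

The derivatives $h_u=\frac12(1-v^2/u^2)_+\ge0$ and $h_v=-(1-v/u)_+\le0$ are also Lipschitz. For $u>v$ we have $h_{uu}=v^2/u^3$ and $h_{vv}=1/u$. Hence $0\le h_{uu},h_{vv}\le1/\nu$ almost everywhere.

The function $\chi$ is increasing and concave, with $\chi\le\nu^2$, $\chi(0)=0$ and $\chi'(0)=1/2$. The second line of (9) vanishes where $t=s$. Therefore $\Gamma_0$ has Lipschitz gradient, and its diagonal has Lipschitz second derivatives.

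*Balance.* For $s_1\ge s_2$, (10) gives
$$
\psi-(s_1+s_2)\partial_1\psi=-s_2-\frac{(s_1-s_2)^2}{2s_1},\qquad\psi-(s_1+s_2)\partial_2\psi=-s_1.
$$
By symmetry, $\psi-(s_1+s_2)\partial_i\psi=-s_j-h(s_i,s_j)$ everywhere. At $t=s$ it follows that
$$
(\partial_{s_i}-\partial_{t_i})\Gamma_0=s_j+\psi-(s_1+s_2)\partial_i\psi+2\chi'(0)\,h(s_i,s_j)=0.
$$
This is balance for $(\frac12,\frac12)$.

*Curvature.* The term $-(t_1+t_2)\psi(s)$ is affine in $t$ and has nonpositive second derivatives in $s$. For $X=\chi(s_1-t_1)h(t_1,s_2)$, the only nonzero second derivatives within the $t$ variables or within the $s$ variables are
$$
X_{t_1t_1}=\chi''h-2\chi'h_u+\chi h_{uu}\le\nu,\qquad X_{s_1s_1}=\chi''h\le0,
$$
$$
X_{s_1s_2}=\chi'h_v\le0,\qquad X_{s_2s_2}=\chi h_{vv}\le\nu.
$$
The last term of (9) satisfies the same bounds with the indices exchanged. Each diagonal entry thus receives at most $\nu$, which the term $-\frac\nu2(\|s\|_2^2+\|t\|_2^2)$ cancels. The term $s_1s_2$ contributes $1$ to the $s_1s_2$ entry. This proves property 2 for $\Gamma_0$.

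*Values.* At $(a,b)=(\mathbf 1,\mathbf 0)$ both factors $h$ vanish, and $\Gamma_0\to1$ as $\nu\downarrow0$. If $s_1,s_2,t_1,t_2$ all equal $\sigma$, then $\Gamma_0=\sigma^2(1-2\ln\sigma-2\nu)$. Writing $\gamma_0$ for the diagonal of $\Gamma_0$, we obtain
$$
\Gamma_0(\mathbf 1,\mathbf 0)+\frac{\gamma_0(0,0)+\gamma_0(1,1)}2-2\gamma_0(\tfrac12,\tfrac12)\ \longrightarrow\ 1+\frac12-\Bigl(\frac12+\ln2\Bigr)=1-\ln2.\tag{11}
$$
Subtract from $\Gamma_0$ the affine function of $a_2+b_2$ that agrees with it at the all-zeros and all-ones vertices. This changes neither properties 1 and 2 nor the left side of (11). For small $\nu$, the result is the required $\Gamma$. ∎

### 6.3 The upper bound under a cardinality constraint

**Theorem 6.4 (Shortfall near the half-diagonal level).** *For every $\varepsilon>0$ there is $\Delta_0>0$ such that the following holds for $\zeta=1/2-\Delta$ with $0<\Delta<\Delta_0$. Over the sets $K=\{y\in Q:\sum_iy_i\le\zeta d\}$, attaining expected coefficient*
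$$
\tfrac12-\bigl(2(1-\ln2)^2-\varepsilon\bigr)\Delta^2
$$
*requires $\exp(\Omega(d))$ exact value-and-gradient queries.*

**Proof.** Fix $\Gamma$ from Lemma 6.3 with $\beta>0$ and $2\beta^2>2(1-\ln2)^2-\varepsilon/2$. All constants below may depend on $\Gamma$ but not on $\Delta$. Choose a rational $\delta\in(\Delta,\Delta+\Delta^2/2)$, and set $x=(\frac12-\delta,\frac12)$.

*Quadratic components.* With $\mathsf m_i=x_ia_i+(1-x_i)b_i$, define
$$
\Pi_{11}=2x_1a_1b_1+2\delta b_1^2,\qquad\Pi_{22}=a_2b_2,\qquad\Pi_{12}=\Pi_{21}=x_1a_1b_2+\tfrac12b_1a_2+\delta b_1b_2,
$$
and put $D_{ij}=\mathsf m_i-\Pi_{ij}$. Differentiation shows that $D_{ij}$ is DR and balanced for $x$. Its diagonal is $y_i(1-y_j)$, and $D_{ij}(\mathbf 1,\mathbf 0)=x_i$. Nonnegativity follows from
$$
\begin{aligned}
D_{11}&=x_1[a_1(1-b_1)+b_1(1-a_1)]+2\delta b_1(1-b_1),\\
D_{22}&=\tfrac12[a_2(1-b_2)+b_2(1-a_2)],\\
D_{12}&=x_1a_1(1-b_2)+\tfrac12b_1(1-a_2)+\delta b_1(1-b_2),\\
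D_{21}&=x_1b_2(1-a_1)+\tfrac12a_2(1-b_1)+\delta b_2(1-b_1).
\end{aligned}
$$

Let $N=\sum_{i,j}D_{ij}$. Its diagonal is $(y_1+y_2)(2-y_1-y_2)\le1$, and $N(\mathbf 1,\mathbf 0)=2-2\delta$. At $\delta=0$, it is half the cut polynomial of the four-cycle $a_1b_1a_2b_2$. For small $\delta$, therefore, every $\partial_{a_ib_j}N$ is at most $-1/2$, and $N\ge1/2$ at every nonconstant vertex.

Let $J=4-(\mathsf m_1+\mathsf m_2)^2$. It is nonnegative and balanced for $x$. For $\delta\le1/4$, all its second derivatives are at most $-1/8$.

*The hard function.* For a large constant $\Lambda$, put
$$
W=D_{12}+\delta\Gamma-\delta^2(a_1-b_1)\,\partial_1\gamma(b)+\Lambda\delta N+\Lambda\delta^2J,
$$
$$
G=2D_{22}+\omega W,\qquad\omega=8\beta\delta.
$$
The sum of the second and third terms of $W$ has Lipschitz gradient and diagonal $\delta\gamma$. On the diagonal, its $a_1$ derivative is $(\frac12-\delta)\,\delta\partial_1\gamma$ and its $a_2$ derivative is $\frac12\,\delta\partial_2\gamma$. Hence $W$ and $G$ are balanced for $x$.

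We next check that $W$ is DR. Since $\partial_{b_1b_2}D_{12}=-\delta$, property 2 of Lemma 6.3 shows that all $aa$ and $bb$ Hessian entries of $D_{12}+\delta\Gamma$ are nonpositive. Its $ab$ entries are bounded above by $O(\delta)$, and $\Lambda\delta N$ compensates for them. The third term of $W$ has Hessian $O(\delta^2)$, and $\Lambda\delta^2J$ compensates for it.

Nonnegativity of $W$ can now be checked at the vertices. At the two constant vertices, its second and third terms vanish and the others are nonnegative. At every other vertex, those two terms are $O(\delta)$, while $\Lambda\delta N\ge\Lambda\delta/2$. Thus one choice of $\Lambda$ makes $W$ and $G$ nonnegative and DR for all small $\delta$. Moreover, $O=G(\mathbf 1,\mathbf 0)$ differs from $1$ by at most a constant times $\delta$.

*The constraint.* Take blocks of sizes $nm$ and $m$. The cardinality constraint becomes
$$
P=\{y\in[0,1]^2:ny_1+y_2\le(n+1)\zeta\}.
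$$
Choose $n\ge\max\{\Delta/(\delta-\Delta),\,2/\Delta^2\}$. Then $x\in P$, and every $y\in P$ satisfies $y_1\le\zeta+1/n\le x_1+\delta^2$.

*The diagonal maximum.* For $y\in P$, write $y_1=x_1+\delta^2-e$ with $e\ge0$, and $y_2=\frac12-u$. The diagonal $F$ of $G$ satisfies
$$
F(y)-\tfrac12G(\mathbf 1,\mathbf 0)=-2u^2+\omega\bigl[W(y,y)-\tfrac12W(\mathbf 1,\mathbf 0)\bigr].\tag{12}
$$
The terms of $W$ contribute to the bracket as follows.

- The term $D_{12}$ contributes $u/2-e(\frac12+u)+O(\delta|u|+\delta^2)$.
- The term $\delta\Gamma$ contributes $-\beta\delta/2+O(\delta(e+|u|+\delta))$, because $\gamma$ is Lipschitz.
- The term $\Lambda\delta N$ contributes at most $\Lambda\delta(1-(1-\delta))=\Lambda\delta^2$.
- The other two terms contribute $O(\delta^2)$.

For a constant $C$, the bracket is therefore at most
$$
\frac u2-\frac{\beta\delta}2-e\Bigl(\frac12+u-C\delta\Bigr)+C\delta(|u|+\delta).
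$$
If $|u|>1/4$, then (12) is at most $-1/8+O(\delta)$. If $|u|\le1/4$ and $\delta$ is small, the term containing $e$ is nonpositive. Maximizing the remaining quadratic in $|u|$ bounds (12) by
$$
\frac{\omega^2(\frac12+C\delta)^2}{8}-\frac{\omega\beta\delta}2+C\omega\delta^2=-2\beta^2\delta^2+O(\delta^3).
$$
Hence the ratio $S/O$ of Lemma 6.2 is at most $\frac12-2\beta^2\Delta^2+O(\Delta^3)$. For small $\Delta$, this is strictly below the coefficient in the statement, and that lemma completes the proof. ∎

### 6.4 Optimality for densities at most one half

The next bound applies the measured continuous greedy analysis of Feldman et al. (2011) to a balanced function. Feldman and Kuhnle (2025) used that algorithm in a similar way to match the bound of Oveis Gharan and Vondrák on a family of instances.

**Proposition 6.5.** *Let $0<\zeta<1/2$. Let $G$ be nonnegative, DR, and balanced for $x\in(0,1/2]^k$. If $P$ is convex, down-closed, and contains $x$ and $\zeta\mathbf 1$, then*
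$$
\sup_PF\ge2r(1-r)\,G(\mathbf 1,\mathbf 0),\qquad r=(1-\zeta)^{1/(2\zeta)}.
$$
*Moreover, $2r(1-r)=\frac12-2(1-\ln2)^2\Delta^2+O(\Delta^3)$.*

**Proof.** Let $b_i(\tau)=1-e^{-\tau x_i}\le1-e^{-\tau/2}$. Balance, concavity on comparable segments, and nonnegativity give
$$
\frac{d}{d\tau}F(b)=\langle\nabla_aG(b,b),\mathbf 1-b\rangle\ge G(\mathbf 1,b)-F(b)\ge e^{-\tau/2}G(\mathbf 1,\mathbf 0)-F(b).
$$
Integration yields $F(b(\tau))\ge2(e^{-\tau/2}-e^{-\tau})\,G(\mathbf 1,\mathbf 0)$.

Take $\tau=-\ln(1-\zeta)/\zeta$, so that $e^{-\tau/2}=r$. The increasing concave map $t\mapsto1-e^{-\tau t}$ fixes $0$ and $\zeta$, so its slope $\theta$ at $\zeta$ lies in $[0,1]$. Hence $b(\tau)\le\theta x+(1-\theta)\zeta\mathbf 1$, and $b(\tau)\in P$. The expansion follows from $r=\frac12+(1-\ln2)\Delta+O(\Delta^2)$. ∎

### 6.5 Convex sets that are not down-closed

**Theorem 6.6.** *For ${\rm cvx}(l,w)$, attaining any fixed coefficient above $\rho(l,w)$ requires $\exp(\Omega(d))$ exact value-and-gradient queries. This holds even when $K$ is the intersection of the cube with one half-space.*

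**Proof.** Choose $l'>l$ and $w'>w$ such that $s=\sqrt{l'w'}$ is rational and less than one. Let $x=(s,1-s)$ and
$$
G=a_1(1-b_2)+\frac{1-s}{s}\,b_1(1-a_2).
$$
This function is nonnegative and DR, with $G(\mathbf 1,\mathbf 0)=1$ and diagonal $F(y)=y_1(1-y_2)/s$. On the diagonal, $\partial_{a_1}G=s\,\partial_1F$ and $\partial_{a_2}G=(1-s)\,\partial_2F$. Thus $G$ is balanced for $x$. Let
$$
P=\Bigl\{y\in[0,1]^2:\frac{y_1}{\sqrt{l'}}+\frac{1-y_2}{\sqrt{w'}}\le\sqrt{l'}+\sqrt{w'}\Bigr\}.
$$
This set contains both $x$ and $(l,1-w)$. The set $K$ of Lemma 6.2 therefore contains the point $z$ that equals $l$ on the first block and $1-w$ on the second.

The value $F(y)$ is the product of the two fractions in the definition of $P$. By the arithmetic–geometric mean inequality, $F\le\rho(l',w')$ on $P$. Apply Lemma 6.2 with $(l',w')$ sufficiently close to $(l,w)$. ∎

## 7. Offline and Online Results Transfer

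The upper bounds pass to online learners through (4), and the online guarantee passes to the offline model in the same way.

**Theorem 7.1 (Online and offline coefficients).** *Let $\alpha$ denote either $\alpha^{\rm on}$ or $\alpha^{\rm off}$. For down-closed sets,*
$$
2(1-\ln2)^2\le\liminf_{\zeta\uparrow1/2}\frac{\frac12-\alpha_{\rm dc}(\zeta)}{\Delta^2}\le\limsup_{\zeta\uparrow1/2}\frac{\frac12-\alpha_{\rm dc}(\zeta)}{\Delta^2}\le\frac12.
$$
*For convex sets and all $l,w\ge0$ with $l+w\le1$,*
$$
\alpha_{\rm cvx}(l,w)=\frac{(\sqrt l+\sqrt w)^2}{4}.
$$

**Proof.** In Lemma 6.2, the parameters $M,B,v$ are fixed and we may take $D=\sqrt d$. The offline query budget is therefore polynomial in $d$. Theorem 6.4 and (4) give the first inequality, and the last is the known bound (1).

For convex sets, Corollary 5.1, (4) and Theorem 6.6 give $\rho\le\alpha^{\rm on}_{\rm cvx}\le\alpha^{\rm off}_{\rm cvx}\le\rho$. When $\rho=0$, the first of these inequalities is trivial. ∎

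## 8. Extension to Discrete Submodular Optimization

Let $f$ now be a nonnegative submodular set function on $d$ elements, given by a value oracle.

**Corollary 8.1 (Cardinality constraint).** *The conclusion of Theorem 6.4 holds for maximizing $f(S)$ subject to $|S|\le\zeta d$ with value queries.*

**Proof.** The restriction of a DR function to $\{0,1\}^d$ is submodular, and the point $o$ in Lemma 6.2 is the indicator of a feasible set. A set-function algorithm is an algorithm of that lemma whose queries and output are vertices. ∎

**Corollary 8.2 (Two complementary bases).** *Suppose the ground set of a matroid is a disjoint union of two bases, and projection and convex decomposition are available for its base polytope. With $O(d^5\varepsilon^{-2})$ value queries, one can find a base of expected value at least $1/2-\varepsilon$ times that of the best base. No larger constant is attainable with subexponentially many queries.*

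**Proof.** The base polytope contains $\frac12\mathbf 1$. Let $F$ be the multilinear extension of $f$, which is nonnegative and DR. Swap rounding turns any point $y$ of the base polytope into a base of expected value at least $F(y)$ (Chekuri et al., 2010).

Put $s=\max\{f(\varnothing),\max_if(\{i\})\}$, so that $0\le f\le ds$. The case $s=0$ is trivial. Since $F(\frac12\mathbf 1)\ge\frac14\max f$ (Feige et al., 2011), the best base has value at least $s/4$.

Run Algorithm 1 on $F$ with $l=w=1/2$. Replace $\partial_IF(Y)$ by the marginal value of $I$ at a random set with independent marginals $Y$. The estimate remains unbiased and has norm at most $d^2s$. With $D=\sqrt d$ and step $D/(d^2s\sqrt T)$, the average regret is at most $d^{5/2}s/\sqrt T$. Take $T=O(d^5\varepsilon^{-2})$ and round a uniformly random played action.

For the upper bound, apply Lemma 6.2 with $k=1$, $x=1/2$, $G=a+b-2ab$ and $P=\{1/2\}$. This is the cut instance of Feige et al. (2011) on the bases of a uniform matroid of rank $d/2$, and its ratio is $1/2$. ∎

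## 9. Conclusions

Near the half-diagonal level, the unavoidable loss over down-closed sets is more than three times as large as previously known, already under a cardinality constraint. Without down-closedness, the value of a supplied point is given exactly by (3), and the leading loss of the algorithm of Aggarwal and Lu is optimal.

We have not determined the leading constant for down-closed sets, which remains between $2(1-\ln2)^2$ and $1/2$. Theorem 6.4 is also asymptotic and gives no explicit range of $\zeta$. The results do show what further progress requires. A better hidden-partition instance must have a block of density above $1/2$, and a better algorithm must use down-closedness.
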